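\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf How far bursts can shrink the tube in rollout control\\ at low transmission rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tube-based rollout control lets a token bucket decide which transmissions are admissible, but its tube must remain valid when they are evenly spaced at the base period $M$. In this paper, we bound the price of this requirement for a zero-order hold actuator as $M\to\infty$. We consider controllable, diagonalizable plants with all eigenvalues outside the unit circle and bounded disturbances in all directions. The smallest tube then grows exponentially in $M$, and we ask by which factor scheduling can reduce the exponent of even spacing. With one input, the factor is one. Our main contribution is to show that with $m$ inputs it is unbounded: for explicit plants with positive real eigenvalues, sending the packets in pairs gains a factor of at least $m^{1/3}/7$. We also limit the gain of every causal policy at every bucket depth. With $s$ distinct eigenvalues, the largest factor is of order $s$. If the eigenvalues satisfy no multiplicative relation, it is at most $3\log_2(2m)$. If in addition their growth rates are within a factor of two, the largest factor is exactly of order $\sqrt{\log(2m)}$.
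\end{abstract}

\section{Introduction}

A control loop that shares a network with other applications is usually granted only a fraction of the available bandwidth. The token bucket traffic specification (TS) expresses such a grant by two quantities: a base period $M$, which fixes the average spacing of transmissions, and a depth, which determines how many of them may be saved up for a burst. Rollout control \cite{Antunes14} chooses transmission times and control updates in a joint optimization and is thus able to use this freedom. It is natural to ask what the freedom is worth when hard constraints have to be met despite disturbances.

Wildhagen and Allg\"ower \cite{WA20} treated this situation by combining rollout control with tube model predictive control (MPC) \cite{Mayne05}. Their tube is a $[1,H]$ robust control invariant (RCI) set, which contains the error between the real and the nominal plant whenever a zero-order hold (ZOH) actuator is updated at least every $H$ steps. Recursive feasibility rests on a terminal schedule with one transmission every $M$ steps, and accordingly $H\ge M$ is required. Output feedback and more capable actuators were added in \cite{WA21}, and related sets for inputs held over a fixed number of steps are used in \cite{Schutz26}. In these designs, the invariant set has to accommodate evenly spaced updates. Bursts may improve the nominal trajectory, but they do not reduce the constraint tightening.

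Existing results suggest that little is lost in this way. If only the measurements are sparse and the input may change at every step, evenly spaced sampling is optimal among periodic schedules in the $h_2$ and $h_\infty$ sense, provided that the average interval is an integer \cite{AH23a}. In the same architecture and under mild assumptions, event triggering cannot improve both the $\ell_2$ gain and the rate \cite{AH23b}. With a hold, uneven sampling is known to prevent the loss of controllability at pathological periods \cite{Kreisselmeier99}, but such periods do not exist if the eigenvalues are positive and real. We are not aware of earlier bounds on how much scheduling can reduce the growth rate of a tube when all periods are nonpathological.

In this paper, we compare the smallest tube for evenly spaced transmissions with the smallest tube that any causal policy attains under the TS. We keep the ZOH architecture of \cite{WA20} and consider controllable, diagonalizable plants whose eigenvalues lie outside the unit circle, with disturbances in all directions. Both tubes then grow exponentially as $M\to\infty$, and we call the ratio of the exponents the scheduling gain. It measures the factor of bandwidth that scheduling saves when the disturbance is small compared to the constraints.

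Our main contribution is to show that this gain is unbounded and to determine its worst-case order for two classes of plants. First, we construct plants with $m$ inputs and $s$ distinct positive eigenvalues for which bursts of two packets gain at least $\max\{s/8,m^{1/3}/7\}$. No policy gains more than $\min\{s,m\}$. Second, we consider spectra without multiplicative relations, a condition that holds for almost every state matrix and places no restriction on the input matrix. The gain is then at most $3\log_2(2m)$. Third, if the growth rates of the modes are moreover within a factor of two, we prove upper and lower bounds of the same order $\sqrt{\log(2m)}$ on the largest gain.

Two of our tools are established ones. The bound for arbitrary policies adapts the volume argument of the data-rate theorems \cite{Nair04,Tatikonda04}; see \cite{Qiu13} for the role of entropy with several inputs. The estimation of determinants through weighted matroid intersection follows the approach described in \cite{Murota00}. The new ingredients are the two constructions and the bounds on the dual variables of the matroid problem.

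Section \ref{sec_setup} defines the scheduling gain, and Section \ref{sec_radius} collects three estimates of tube radii. The constructions follow in Section \ref{sec_bursts} and the upper bounds in Section \ref{sec_limits}. We work through a plant with three inputs in Section \ref{sec_example} and close with open questions in Section \ref{sec_summary}. All proofs are in the appendix.

We write $\I_{[a,b]}$ for the integers in $[a,b]$ and $(t)_+\coloneqq\max\{t,0\}$. The symbol $|\cdot|$ stands for the Euclidean norm, the induced matrix norm or the cardinality of a set, and $\rho$ is the spectral radius of the state matrix. By $C$ we denote positive constants that may change from line to line. They depend on the plant and the disturbance set, but not on $M$, the bucket depth or the policy.

\section{Setup}\label{sec_setup}

We study the error between the real and the nominal plant, which obeys
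\begin{equation}
x(k+1)=Ax(k)+Bu(k)+w(k),\quad x(0)=0, \label{plant}
\end{equation}
with $x(k)\in\R^n$, $u(k)\in\R^m$ and $w(k)\in\W$. The following is assumed throughout.

\begin{assumption}\label{ass_plant}
The pair $(A,B)$ is controllable, $A$ is diagonalizable over $\mathbb{C}$, and its eigenvalues $\lambda_1,\ldots,\lambda_n$ have growth rates $a_j\coloneqq\ln|\lambda_j|>0$. The set $\W$ is compact and has the origin in its interior.
\end{assumption}

A transmission at time $k$ is indicated by $\gamma(k)=1$. If $\gamma(k)=0$, the ZOH actuator applies $u(k)=u(k-1)$, where $u(-1)=0$. We normalize the token bucket such that one token arrives per step and a transmission costs $M$ tokens. For a depth $b\ge M$, the bucket level follows
\begin{equation*}
\beta(k+1)=\min\{\beta(k)+1-\gamma(k)M,\,b\},\quad \beta(0)=b,
\end{equation*}
and the TS demands $\beta(k)\ge0$ at all times.

A policy determines $\gamma(k)$ and, if $\gamma(k)=1$, the new input as arbitrary functions of $x(0),\ldots,x(k)$. Its \emph{tube radius} is the supremum of $\max\{|x(k)|,|u(k)|\}$ over all times and all disturbance sequences. Let $R_*(M)$ be the infimum of the tube radius over all depths and all policies that satisfy the TS. Let $R_e(M)$ be the infimum over the policies that transmit exactly at the multiples of $M$. These satisfy the TS, so that $R_*(M)\le R_e(M)$.

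\begin{definition}
The \emph{scheduling gain} of the plant is $\Gamma\coloneqq\eta_e/\eta_*$, where
\begin{equation*}
\eta_e\coloneqq\liminf_{M\to\infty}\frac{\ln R_e(M)}{M},\quad
\eta_*\coloneqq\liminf_{M\to\infty}\frac{\ln R_*(M)}{M}.
\end{equation*}
\end{definition}

We will see that $0<\eta_*\le\eta_e<\infty$. Taking the lower limit ensures that even spacing is not penalized for pathological periods. A tube of radius $e^{\eta M}$ fits into constraints of size $R$ as long as $M\le(\ln R)/\eta$, which explains why $\Gamma$ can be read as a ratio of bandwidths.

\begin{remark}\label{rem_RCI}
Suppose that $K$ and $\Omega_p$ satisfy the $[1,H]$ invariance condition of \cite[Lemma 1]{WA20} for some $H\ge M$. Transmitting $u=Kx$ at the multiples of $M$ then keeps $(x,u)$ in $\Omega_p\times K\Omega_p$, so this set has radius at least $R_e(M)$. Our lower bounds on $R_e$ therefore apply to every tube admitted in \cite{WA20}. They also apply to any nonlinear, dynamic or time-varying refinement that remains valid for even spacing.
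\end{remark}

\begin{remark}
Modes strictly inside the unit circle may be added without changing $\eta_e$ or $\eta_*$, since their states are bounded by a constant multiple of the bounds on $u$ and $w$. Modes on the unit circle are not covered.
\end{remark}

\section{Bounds on the Tube Radius}\label{sec_radius}

The effect of a held input is conveniently expressed by
\begin{equation*}
G\coloneqq(A-I)^{-1}B,\quad
\mathcal{C}_M\coloneqq[A^{-M}G\;\cdots\;A^{-nM}G].
\end{equation*}
Our first lemma reduces the evenly spaced case to linear algebra.

\begin{lemma}\label{lem_even}
a) Every nonzero real row vector $\xi$ satisfies
\begin{equation}
R_e(M)\ge\frac{|\xi|}{C\sum_{k\ge1}|\xi A^{-kM}G|}. \label{certificate}
\end{equation}
b) If $\mathcal{C}_M$ has a real or complex right inverse $Y$, then $R_e(M)\le C(1+|Y|)$.
\end{lemma}

The only uneven schedule that we need is the \emph{paired schedule}, which transmits at the times $2qM$ and $2qM+1$ for $q=0,1,\ldots$ It satisfies the TS with $b=2M$.

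\begin{lemma}\label{lem_burst}
Suppose that $\rank[G\;\,AG]=n$. For all sufficiently large $M$, a linear feedback on the paired schedule has a tube radius of at most $C\rho^{2M}$.
\end{lemma}

The last lemma holds for all policies, including event-triggered ones.

\begin{lemma}\label{lem_entropy}
Let $\Pi$ be a real matrix of full row rank with $\Pi A=F\Pi$ for some $F$. Then
\begin{equation*}
\eta_*\ge\frac{\ln|\det F|}{\rank(\Pi B)}.
\end{equation*}
\end{lemma}

These lemmas are proved in Appendices \ref{app_even} and \ref{app_entropy}.

\section{Plants That Profit from Bursts}\label{sec_bursts}

Both of our constructions are cascades of second-order subsystems. Each subsystem has its own input, which also acts on modes further downstream. Two updates suffice to cancel any error in such a cascade, but the required inputs are amplified from stage to stage. If the updates are adjacent, this amplification does not depend on $M$. If they are a base period apart, it is exponential in $M$. The difficulty is to choose the couplings such that the controller cannot escape the amplification by spreading the correction over many periods.

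We fix an integer $N\ge1$ and set $J\coloneqq4N^2$ and
\begin{equation*}
\alpha_i\coloneqq8N-2i,\;\; i\in\I_{[0,2N-1]},\qquad
D(e)\coloneqq\tfrac12e(e-1).
\end{equation*}
For an integer $e$, the value $D(e)$ is a nonnegative integer and vanishes only if $e\in\{0,1\}$. Every subsystem has a \emph{type} $\tau\in\I_{[0,N-1]}$ and a \emph{level} $j\in\I_{[0,J-1]}$. It comprises one input and two modes, which carry the \emph{labels} $2\tau$ and $2\tau+1$. We specify a diagonal $A$ and the matrix $G$, and take $B\coloneqq(A-I)G$.

\subsection{A cascade with polynomially many inputs}

We use one subsystem for each type and level. Hence, the inputs are indexed by $(\tau,j)$, and the modes by their label and level $(i,j)$. Mode $(i,j)$ has the eigenvalue $2^{\alpha_i}$. Define integers $p_{l,h}$, which are signed coefficients of Gaussian binomials, by the polynomial identity
\begin{equation}
\prod_{q=1}^N(1-\zeta\eps^{2q})=\sum_{l=0}^N\sum_{h\ge0}p_{l,h}\,\zeta^l\eps^{l(l+1)+h}. \label{product}
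\end{equation}
In particular, $p_{l,0}=(-1)^l$. Column $(\tau,j)$ of $G$ has the entry $p_{l,h}$ in row
\begin{equation}
\big(\tau+l,\;j+D(l-\tau)+h\big) \label{row}
\end{equation}
whenever the level in \eqref{row} is below $J$. All other entries are zero.

\begin{theorem}[Polynomial Gain]\label{thm_poly}
This plant satisfies Assumption \ref{ass_plant} and has $m=4N^3$ inputs, $2m$ states and $2N$ distinct eigenvalues. For all sufficiently large $M$,
\begin{equation}
R_e(M)\ge C^{-1}2^{4N(N+1)M}, \label{even_lower}
\end{equation}
whereas the paired schedule attains a tube radius of at most $C\,2^{16NM}$. Consequently, $\Gamma\ge(N+1)/4$.
\end{theorem}

\subsection{A cascade that tolerates perturbed eigenvalues}

The preceding plant exploits that its eigenvalues are powers of one number. The following property rules out all coincidences of this kind.

\begin{definition}
The plant is \emph{nonresonant} if $\prod_{j=1}^n\lambda_j^{e_j}\ne1$ for all integers $e_1,\ldots,e_n$ that are not all zero. Its \emph{spread} is $\chi\coloneqq\max_ja_j/\min_ja_j$.
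\end{definition}

Nonresonance excludes only countably many null sets of spectra and does not involve $B$. To obtain a nonresonant example, we arrange the subsystems in a tree. The root has type $0$ and level $0$. A subsystem of type $\tau$ and level $j<J$ receives one child for each $l\in\I_{[0,N]}\setminus\{\tau,\tau+1\}$. This child has type $\lfloor(\tau+l)/2\rfloor$ and level $j+D(l-\tau)$.

The \emph{list} of a subsystem consists of its own two modes and, for each such $l$, the mode labeled $\tau+l$ of the corresponding child. It thus contains one mode for each label in $\I_{[\tau,\tau+N]}$. Children of level $J$ or higher are called \emph{virtual}: they have no children and are not part of the plant. The column of $G$ that belongs to a subsystem has ones at the nonvirtual modes of its list and zeros elsewhere.

\begin{theorem}[Gain without Resonance]\label{thm_tree}
The tree has $m\le3^{4N^2-1}$ inputs, and there is a $\delta\in(0,1)$ with the following property. Assign to each mode an eigenvalue $2^{\tilde\alpha}$, where $\tilde\alpha$ is any real number within $\delta$ of $\alpha_i$ and $i$ is the label of the mode. Then Assumption \ref{ass_plant} holds, $\chi\le2$, and \eqref{even_lower} holds for all sufficiently large $M$. The paired schedule yields $\Gamma\ge N/4$. Almost all of these plants are nonresonant.
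\end{theorem}

Theorems \ref{thm_poly} and \ref{thm_tree} are proved in Appendices \ref{app_poly} and \ref{app_tree}.

\begin{remark}
The choice of $H$ is described in \cite[Remark 2]{WA20} as a tradeoff between scheduling freedom and tube size. This tradeoff stems from asking one set to cover all intervals up to $H$. The paired schedule contains intervals of length $2M-1$. Nevertheless, for the plants above with $N\ge5$, its tube is exponentially smaller than any tube for intervals of length $M$.
\end{remark}

\section{Limits of the Scheduling Gain}\label{sec_limits}

We now bound what longer bursts, deeper buckets and state-dependent triggering can add. For a nonresonant plant, the eigenvalues are distinct. Let $g_j$ be the $j$th row of $G$ in a basis in which $A$ is diagonal; it is nonzero by controllability. For $S\subseteq\I_{[1,n]}$, let $r(S)$ be the rank of $\{g_j:j\in S\}$ and let $a(S)\coloneqq\sum_{j\in S}a_j$. We call $S$ \emph{independent} if $r(S)=|S|$.

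One update can act on the modes of an independent set separately, and leaving mode $j$ to the $l$th update lets it grow by $e^{la_jM}$. This leads to an assignment problem whose dual variables bound the tube.

\begin{lemma}\label{lem_prices}
For a nonresonant plant, there exist $y\in\R^n$ and a partition of $\I_{[1,n]}$ into independent sets $I_1,I_2,\ldots$, with $I_l=\emptyset$ for $l>n$, such that $\eta_e\le\max_jy_j$ and
\begin{equation}
|I_l\cap T_l(t)|=r(T_l(t)),\quad T_l(t)\coloneqq\{j:y_j-la_j>t\}, \label{spanning}
\end{equation}
for all $l\ge1$ and $t\ge0$.
\end{lemma}

By \eqref{spanning}, a mode with large $y_j$ is spanned by many disjoint sets of modes whose dual variables are almost as large. Iterating this observation shows that a large gain needs very many inputs.

\begin{theorem}[Upper Bounds]\label{thm_upper}
Let Assumption \ref{ass_plant} hold.
\begin{enumerate}
\item[a)] If $A$ has $s$ distinct eigenvalues, then $\Gamma\le\min\{s,m\}$. For $m=1$, it holds that $\eta_e=\eta_*=\ln|\det A|$.
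\item[b)] If the plant is nonresonant, then
\begin{equation*}
\Gamma\le\min\big\{3\log_2(2m),\;9\chi\sqrt{\log_2(2m)}\big\}.
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{corollary}[Worst-Case Gain]\label{cor_worst}
Among the plants that satisfy Assumption \ref{ass_plant}, the supremum of $\Gamma$ lies
\begin{enumerate}
\item[a)] between $s/8$ and $s$ for at most $s$ distinct eigenvalues,
\item[b)] between $m^{1/3}/7$ and $m$ for at most $m$ inputs,
\item[c)] between $\frac1{13}\sqrt{\log_2(2m)}$ and $18\sqrt{\log_2(2m)}$ for nonresonant plants with at most $m$ inputs and $\chi\le2$.
\end{enumerate}
\end{corollary}

The proofs are given in Appendices \ref{app_prices} to \ref{app_cor}. In cases a) and c), the largest possible order is thus already reached by a fixed schedule, a linear feedback and a bucket that holds two packets.

\section{Numerical Example}\label{sec_example}

The effect is present with three inputs, where it can be verified by hand. For any $\theta>1$, take $B=(A-I)G$ with
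\begin{align*}
A&=\diag(\theta^{10},\theta^{9},\theta^{5},\theta^{4},\theta^{9},\theta^{10}),\\
G^\top&=\begin{bmatrix}1&1&1&0&0&0\\0&0&1&1&1&0\\0&0&0&0&1&1\end{bmatrix}.
\end{align*}
This is a cascade of a fast, a slow and another fast subsystem. By Theorem \ref{thm_upper}a), each of them in isolation has an exponent of at most $19\ln\theta$ and gains nothing from scheduling. After its columns are reordered, $[G\;\,AG]$ is block triangular with nonsingular $2\times2$ diagonal blocks. The paired schedule therefore attains the radius $C\theta^{20M}$.

For even spacing, we choose $\xi$ with $\xi_1=1$ such that the first two entries of $\xi A^{-kM}G$ vanish for $k\in\{1,2\}$ and the third vanishes for $k=1$. Let $\eps\coloneqq\theta^{-M}$. Applying \eqref{order_step} from Appendix \ref{app_tree} to each column shows that, up to signs and factors tending to one,
\begin{equation*}
\xi=[\,1\;\;\eps\;\;\eps^{9}\;\;\eps^{11}\;\;\eps^{5}\;\;\eps^{4}\,].
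\end{equation*}
Summed over the remaining $k$, the moduli of the three entries are at most $C\eps^{24}$, $C\eps^{23}$ and $C\eps^{23}$. Hence, \eqref{certificate} gives $R_e(M)\ge C^{-1}\theta^{23M}$ and $\Gamma\ge1.15$. At the same average rate, pairing the packets shrinks the tube by a factor of at least $C^{-1}\theta^{3M}$.

\section{Summary and Outlook}\label{sec_summary}

We have quantified how much is lost at low rates when a tube has to be valid for evenly spaced transmissions. Under Assumption \ref{ass_plant}, nothing is lost in the exponent for one input, while the loss can be an arbitrarily large factor for several inputs. Its worst-case order is $s$ for $s$ distinct eigenvalues and $\sqrt{\log(2m)}$ for nonresonant plants with spread at most two. For coupled multi-input plants, it can therefore pay to design the tube and the terminal schedule around bursts.

Our statements are asymptotic in $M$. The constants may be large, and the examples rely on structured input matrices. Moreover, the upper bounds refer to the best evenly spaced tube, and a $[1,H]$ RCI set can be larger still. Two gaps remain open: between $m^{1/3}$ and $m$ for arbitrary spectra, and between $\sqrt{\log m}$ and $\log m$ for nonresonant spectra with unbounded spread.

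\appendix

\subsection{Proofs of Lemmas \ref{lem_even} and \ref{lem_burst}}\label{app_even}

Since $A^{-1}$ is Schur, every solution of \eqref{plant} with bounded state and input satisfies
\begin{equation}
x(k)=-\sum_{i\ge0}A^{-i-1}\big(Bu(k+i)+w(k+i)\big). \label{backward}
\end{equation}
For such solutions, $\sup_k|x(k)|\le C(1+\sup_k|u(k)|)$. We also use that $A^{-i-1}B=(A^{-i}-A^{-i-1})G$, so that sums over a hold interval telescope.

\emph{Lemma \ref{lem_even}a).} Take an evenly spaced policy with finite radius $R$. Consider the two disturbances with $w(0)=\pm\kappa A\xi^\top/|\xi|$ and $w(k)=0$ for $k\ge1$. They are admissible for a $\kappa>0$ that depends only on $A$ and $\W$. Let $v_k$ be the difference of the two resulting inputs at time $kM$. Then $v_0=0$ and $|v_k|\le2R$. Subtracting the two versions of \eqref{backward} at time $0$ gives
\begin{equation*}
2\kappa\,\xi^\top/|\xi|=-\sum_{k\ge1}\big(A^{-kM}-A^{-(k+1)M}\big)Gv_k.
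\end{equation*}
We multiply by $\xi$ and obtain $2\kappa|\xi|\le4R\sum_{k\ge1}|\xi A^{-kM}G|$.

\emph{Lemma \ref{lem_even}b).} By passing to its real part, we may assume that $Y$ is real. Split $-Y(I-A^{-M})^{-1}$ into blocks $K_1,\ldots,K_n\in\R^{m\times n}$. Then $|K_l|\le C|Y|$ and
\begin{equation}
I+\sum_{l=1}^nA^{-lM}(I-A^{-M})GK_l=0. \label{deadbeat}
\end{equation}
The samples $x_q\coloneqq x(qM)$ and $u_q\coloneqq u(qM)$ obey
\begin{equation*}
x_{q+1}=A^M\big(x_q+(I-A^{-M})Gu_q+d_q\big),
\end{equation*}
where $d_q\coloneqq\sum_{i=0}^{M-1}A^{-i-1}w(qM+i)$. This vector satisfies $|d_q|\le C$ and can be computed at time $(q+1)M$. We apply $u_q=\sum_{l=1}^nK_ld_{q-l}$, with $d_q\coloneqq0$ for $q<0$, so that $|u|\le C|Y|$. By \eqref{deadbeat}, $d_q$ has no effect on $x_{q'}$ for $q'>q+n$. The state is therefore bounded, and \eqref{backward} yields the claim.

\emph{Lemma \ref{lem_burst}.} Let $T\coloneqq2M$, and let $U_q$ stack the inputs sent at times $qT$ and $qT+1$. Then
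\begin{align*}
x((q+1)T)&=A^T\big(x(qT)+E_TU_q+d_q\big),\\
E_T&\coloneqq[\,(I-A^{-1})G\;\;\;(A^{-1}-A^{-T})G\,],
\end{align*}
where $d_q$ is defined as above with $T$ in place of $M$, and $A^{\pm T}$ are matrix powers. As $M\to\infty$, the matrix $E_T$ tends to $A^{-1}[(A-I)G\;\;G]$, which has rank $n$. For large $M$, its pseudoinverse is thus a right inverse with $|E_T^+|\le C$. The feedback $U_q=-E_T^+x(qT)$ gives $x((q+1)T)=A^Td_q$. Since $A$ is diagonalizable, $|u|\le C\rho^{2M}$. The state is bounded, and \eqref{backward} gives $|x|\le C\rho^{2M}$ at all times.

\subsection{Proof of Lemma \ref{lem_entropy}}\label{app_entropy}

Fix $M$, $b$ and a policy that satisfies the TS and has finite radius $R$. The variable $z(k)\coloneqq\Pi(x(k)+Gu(k-1))$ satisfies $|z(k)|\le CR$. Because $B+G=AG$, it obeys
\begin{align*}
z(k+1)&=Fz(k)+v(k),\\
v(k)&\coloneqq\Pi AG\big(u(k)-u(k-1)\big)+\Pi w(k).
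\end{align*}
The image of $\Pi AG=F(F-I)^{-1}\Pi B$ has dimension $r\coloneqq\rank(\Pi B)$, and $r\ge1$ by controllability. Since $\Pi\W$ is a neighborhood of the origin, we can fix a lattice in this image so fine that every point of the image is moved onto the lattice by adding some element of $\Pi\W$.

Let $w(0)\in\W$ be arbitrary. As $u(0)$ does not depend on $w(0)$, the point $z(1)$ ranges over a translate of $\Pi\W$. For $k\ge1$, we choose $w(k)=0$ if $\gamma(k)=0$, and otherwise choose $w(k)$ such that $v(k)$ is a lattice point. This is possible because $\gamma(k)$ and $u(k)$ depend on earlier disturbances only. Then $v(k)$ vanishes between transmissions, and it always lies in a fixed set of at most $Q\coloneqq(C(1+R))^r$ points.

The TS permits at most $N_T\coloneqq(T+b)/M$ transmissions in $\I_{[1,T]}$. The number of possible sequences $v(1),\ldots,v(T)$ is hence at most
\begin{equation*}
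\sum_{i\le N_T}\binom TiQ^i\le(QM)^{N_T}\Big(1+\frac1M\Big)^T\le(eQM)^{N_T}.
\end{equation*}
We have $z(1)=F^{-T}z(T+1)-\sum_{k=1}^TF^{-k}v(k)$. Thus, a set of positive volume is covered by this many translates of the image of a fixed ball under $F^{-T}$. It follows that $(eQM)^{N_T}|\det F|^{-T}$ stays bounded away from zero as $T\to\infty$, and therefore
\begin{equation*}
|\det F|^M\le eM\big(C(1+R)\big)^r.
\end{equation*}
The constant does not depend on $b$ or the policy. Taking the infimum over both and letting $M\to\infty$ proves the lemma.

\subsection{Proof of Theorem \ref{thm_poly}}\label{app_poly}

By \eqref{row}, input $(\tau,j)$ acts only on levels $j$ and higher. It acts on level $j$ only for $h=0$ and $l\in\{\tau,\tau+1\}$, that is, on its own two modes and with entries $\pm1$. These modes have different eigenvalues. If rows and columns are grouped by subsystem and sorted by level, $[G\;\,AG]$ is thus block triangular with nonsingular $2\times2$ diagonal blocks. The plant is controllable, and Lemma \ref{lem_burst} with $\rho=2^{8N}$ gives the bound for the paired schedule.

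For the lower bound, let $\eps\coloneqq2^{-M}$ and $\varphi(i)\coloneqq i(i+3)/2$. Expanding both sides confirms that
\begin{equation}
\varphi(\tau+l)+D(l-\tau)=\tau(\tau+2)+l(l+1). \label{identity}
\end{equation}
We choose $\xi_{(i,j)}\coloneqq\eps^{\varphi(i)+j}$, so that $|\xi|\ge\xi_{(0,0)}=1$. Entry $(\tau,j)$ of $\xi A^{-kM}G$ is the sum of the terms
\begin{equation}
p_{l,h}\,\eps^{\varphi(\tau+l)+j+D(l-\tau)+h+k\alpha_{\tau+l}} \label{terms}
\end{equation}
over all $(l,h)$ with $j+D(l-\tau)+h<J$. Without this restriction, \eqref{identity}, the relation $\alpha_{\tau+l}=\alpha_\tau-2l$ and \eqref{product} with $\zeta=\eps^{-2k}$ show that the terms add up to
\begin{equation*}
\eps^{\tau(\tau+2)+j+k\alpha_\tau}\prod_{q=1}^N\big(1-\eps^{2(q-k)}\big).
\end{equation*}
For $k\in\I_{[1,N]}$, this product is zero. The entry then equals the negative of the sum of the omitted terms. Since $\alpha_i\ge4N$, each of them has an exponent of at least $J+4N=4N(N+1)$. For $k>N$, every exponent in \eqref{terms} is at least $4Nk$. Only finitely many $p_{l,h}$ are nonzero, and they do not depend on $M$. Hence,
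\begin{equation}
\sum_{k\ge1}|\xi A^{-kM}G|\le C\eps^{4N(N+1)}, \label{small}
\end{equation}
and \eqref{even_lower} follows from \eqref{certificate}. Dividing the two exponents gives $\Gamma\ge(N+1)/4$.

\subsection{Proof of Theorem \ref{thm_tree}}\label{app_tree}

Children have strictly higher levels than their parent. As $D$ takes each value at most twice, a subsystem has at most two children on any given level. The number of subsystems up to level $j$ therefore at most triples when $j$ increases by one, which gives $m\le3^{J-1}$.

For $\delta<1$, all exponents $\tilde\alpha$ lie in $[4N+1,8N+1]$, so that $\chi\le2$. They also decrease strictly with the label. As in Appendix \ref{app_poly}, $[G\;\,AG]$ is block triangular and nonsingular, and Lemma \ref{lem_burst} gives $\eta_*\le(16N+2)\ln2$.

Let $\eps\coloneqq2^{-M}$. For a function $f$ of $M$, we write $\ord f=o$ if $|f|/\eps^o$ has a finite positive limit as $M\to\infty$. A virtual mode with label $i$ is given the exponent $\alpha_i$. Consider the list of a subsystem of type $\tau$. Denote the exponent of its mode labeled $\tau+l$ by $\sigma_l$, and set $\mu_l\coloneqq\eps^{\sigma_l}$. We attach to this mode the coefficient
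\begin{equation*}
c_l\coloneqq\frac{\kappa}{\mu_l\prod_{l'\ne l}(\mu_l-\mu_{l'})},\quad l\in\I_{[0,N]},
\end{equation*}
with a scale $\kappa\ne0$ that may depend on $M$ and on the subsystem. A divided difference of order $N$ annihilates polynomials of lower degree, so that
\begin{equation}
\sum_{l=0}^Nc_l\mu_l^k=0,\quad k\in\I_{[1,N]}. \label{annihilate}
\end{equation}
Since $\sigma_0>\dots>\sigma_N$, we have $\ord(c_l/\kappa)=-(l+1)\sigma_l-\sum_{l'>l}\sigma_{l'}$ and thus
\begin{equation}
\ord(c_l/c_{l-1})=l(\sigma_{l-1}-\sigma_l). \label{order_step}
\end{equation}

We fix the scales from the root downward. At the root, we require $c_0=1$. In any other list, exactly one mode also belongs to the list of the parent, and we choose $\kappa$ such that its two coefficients agree. Every mode that occurs in a list now has a unique coefficient. Let $\xi$ collect those of the nonvirtual modes, so that $|\xi|\ge1$.

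Suppose first that all exponents equal their nominal values $\alpha_i$. We claim that the coefficient of a mode with label $i$ and level $j$ has order $\varphi(i)+j$. This holds for the mode labeled $0$ of the root. Assume that it holds for one of the two modes of a subsystem of type $\tau$ and level $j<J$. In its list, \eqref{order_step} shows that $\ord c_l-l(l+1)$ is independent of $l$. By \eqref{identity}, so is $\ord c_l-\varphi(\tau+l)-D(l-\tau)$. At the known mode, $D$ vanishes and this difference equals $j$. Hence,
\begin{equation*}
\ord c_l=\varphi(\tau+l)+j+D(l-\tau)
\end{equation*}
for all $l$. This is the claim for the entire list, and induction over the tree establishes it in general. In particular, all orders are nonnegative, and those of virtual modes are at least $J$.

By \eqref{order_step}, the finitely many orders are linear functions of the exponents. For a sufficiently small $\delta$, all of them thus remain at least $-1$, and those of virtual modes remain at least $J-1$. For $k\le N$, \eqref{annihilate} shows that each entry of $\xi A^{-kM}G$ is the negative of a sum of terms $c_l\mu_l^k$ over virtual modes. Its modulus is at most $C\eps^{J-1+4N+1}=C\eps^{4N(N+1)}$. For $k>N$, it is at most $C\eps^{-1+(4N+1)k}\le C\eps^{4Nk}$. This proves \eqref{small} and hence \eqref{even_lower}. We conclude that
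\begin{equation*}
\Gamma\ge\frac{4N(N+1)}{16N+2}\ge\frac N4.
\end{equation*}
Finally, the plant is nonresonant whenever the exponents $\tilde\alpha$ are linearly independent over the rationals, which holds for almost all choices.

\subsection{Proof of Lemma \ref{lem_prices}}\label{app_prices}

The independent sets form a matroid. Let $P\subset\R^n$ be its independence polytope, i.e., the convex hull of their incidence vectors. We use Edmonds' theorem \cite{Edmonds70}: for two matroids on the same ground set, the intersection of their independence polytopes is the convex hull of the incidence vectors of the common independent sets. Consider the linear program
\begin{equation*}
\min_{\pi_1,\ldots,\pi_{n+1}\in P}\;\sum_{l,j}la_j\pi_{l,j}
\quad\text{s.t. }\sum_l\pi_{l,j}=1\;\;\forall j.
\end{equation*}
It is feasible because singletons are independent. On the pairs $(l,j)$, take the direct sum of $n+1$ copies of our matroid, and the matroid that allows one pair for each $j$. The feasible set is a face of the intersection of their polytopes. There is thus an integral optimum, which is a partition into independent sets $I_1,\ldots,I_{n+1}$. No empty class precedes a nonempty one, as exchanging them would lower the cost. Therefore $I_{n+1}=\emptyset$.

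Let $y_j$ be optimal multipliers of the equality constraints. By linear programming duality,
\begin{equation}
\sum_{j\in I_l}(y_j-la_j)\ge\sum_{j\in S}(y_j-la_j) \label{maxweight}
\end{equation}
for all independent $S$ and all $l\le n+1$. The case $l=n+1$ gives $y_j\le(n+1)a_j$, so \eqref{maxweight} extends to all larger $l$ with $I_l=\emptyset$.

If \eqref{spanning} failed, there would be a $j\in T_l(t)\setminus I_l$ for which $(I_l\cap T_l(t))\cup\{j\}$ is independent. Then either $I_l\cup\{j\}$ is independent, or it becomes so after removing one element outside $T_l(t)$. The weight $y_j-la_j$ exceeds $t\ge0$, while that of the removed element is at most $t$. Both cases contradict \eqref{maxweight}.

It remains to bound $\eta_e$. We work in the eigenbasis. For each $l$, select $|I_l|$ columns of $G$ whose restriction to the rows $I_l$ is nonsingular, and keep these columns in the block $A^{-lM}G$ of $\mathcal{C}_M$. This yields an $n\times n$ submatrix $Z_M$. Laplace expansion along its column blocks gives
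\begin{equation*}
\det Z_M=\sum_{\mathcal{S}}c_{\mathcal S}\,\vartheta_{\mathcal S}^M,\quad
\vartheta_{\mathcal S}\coloneqq\prod_l\prod_{j\in S_l}\lambda_j^{-l},
\end{equation*}
where $\mathcal S=(S_l)$ runs through the partitions with $|S_l|=|I_l|$. Up to its sign, $c_{\mathcal S}$ is a product of minors of $G$. It is nonzero for $\mathcal S=(I_l)$, and for this partition $|\vartheta_{\mathcal S}|=e^{-V}$ with $V\coloneqq\sum_ll\,a(I_l)$.

By nonresonance, the numbers $\vartheta_{\mathcal S}$ are distinct. If there are $q$ of them, inverting a Vandermonde matrix expresses each $c_{\mathcal S}\vartheta_{\mathcal S}^M$ as a fixed linear combination of $\det Z_M,\ldots,\det Z_{M+q-1}$. Hence, $|\det Z_M|\ge C^{-1}e^{-VM}$ for infinitely many $M$.

A cofactor of $Z_M$ that omits row $i$ has a similar expansion. Its nonzero terms belong to partitions $(S_l)$ of $\I_{[1,n]}\setminus\{i\}$ into independent sets. Summing \eqref{maxweight} with $S=S_l$ over $l$ gives $\sum_ll\,a(S_l)\ge V-y_i$. The cofactor thus has modulus at most $Ce^{-(V-y_i)M}$. By Cramer's rule, $|Z_M^{-1}|\le C\exp(M\max_iy_i)$ for infinitely many $M$. Padding $Z_M^{-1}$ with zero rows gives a right inverse of $\mathcal{C}_M$, and returning to the original basis changes its norm by at most a constant factor. Since \eqref{maxweight} implies $y_i\ge a_i>0$, Lemma \ref{lem_even}b) yields $\eta_e\le\max_iy_i$.

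\subsection{Proof of Theorem \ref{thm_upper}}\label{app_upper}

\emph{Part a).} Number the distinct eigenvalues $\lambda_1,\ldots,\lambda_s$ and let $\mu_i\coloneqq\lambda_i^{-M}$. For infinitely many $M$, we have
\begin{equation}
|(\lambda_j/\lambda_i)^M-1|\ge C^{-1}\quad\forall i\ne j. \label{separated}
\end{equation}
This is clear for ratios whose modulus is not one. For the others, simultaneous Dirichlet approximation provides infinitely many $M$ for which all their $(M-1)$th powers are as close to $1$ as desired. Their $M$th powers are then close to $\lambda_j/\lambda_i\ne1$.

In the eigenbasis, split $G$ and an arbitrary vector $x$ into blocks $G_i$ and $x_i$ according to the eigenvalues. Each $G_i$ has full row rank by controllability. The vector polynomial
\begin{equation*}
U(\zeta)=\sum_{l=1}^su_l\zeta^l\coloneqq\sum_{i=1}^sG_i^+x_i\,\frac{\zeta}{\mu_i}\prod_{j\ne i}\frac{\zeta-\mu_j}{\mu_i-\mu_j}
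\end{equation*}
satisfies $G_iU(\mu_i)=x_i$ for all $i$, that is, $\sum_lA^{-lM}Gu_l=x$. By \eqref{separated}, $|\mu_i-\mu_j|\ge C^{-1}|\mu_j|$, and hence $|u_l|\le C|x|\prod_j|\mu_j|^{-1}$. Lemma \ref{lem_even}b) gives
\begin{equation*}
\eta_e\le\sum_{i=1}^s\ln|\lambda_i|\le\min\{\ln|\det A|,\;s\ln\rho\}.
\end{equation*}
Lemma \ref{lem_entropy} with $\Pi=I$ gives $\eta_*\ge\frac1m\ln|\det A|$. Next, take an eigenvalue of modulus $\rho$. If it is real, let $\Pi$ be a real left eigenvector. Otherwise, let $\Pi$ consist of the real and imaginary parts of a left eigenvector. In both cases, Lemma \ref{lem_entropy} gives $\eta_*\ge\ln\rho$. This proves a).

\emph{Part b).} Define
\begin{equation*}
\Delta\coloneqq\max_{S\ne\emptyset}\frac{a(S)}{r(S)}\ge\max_ja_j.
\end{equation*}
The function $\Delta r(S)-a(S)$ is nonnegative and submodular, so the union of two of its zeros is again a zero. It is also invariant under complex conjugation of the modes. The maximum is therefore attained by a set $S$ that is closed under conjugation. The left eigenvectors of $S$ span a space with a real basis $\Pi$, for which $\rank(\Pi B)=r(S)$ and $\ln|\det F|=a(S)$. Lemma \ref{lem_entropy} gives $\eta_*\ge\Delta$. By Lemma \ref{lem_prices}, it suffices to bound $\max_jy_j/\Delta$. We write $\Lambda\coloneqq\log_2(2m)$ and note that $2^{\lfloor\Lambda\rfloor}>m$.

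\emph{First bound.} Fix $t\ge0$ and set
\begin{equation*}
S(t)\coloneqq\{j:y_j>t\},\quad
\omega_l\coloneqq\sum_{j\in I_l}(y_j-la_j-t)_+.
\end{equation*}
By \eqref{spanning}, every independent set $S'$ satisfies
\begin{equation}
\omega_l=\int_t^\infty r(T_l(t'))\,dt'\ge\sum_{j\in S'}(y_j-la_j-t)_+. \label{layer}
\end{equation}
Using \eqref{layer} for $l+1$ with $S'=I_l$ gives $\omega_{l+1}\ge\omega_l-a(I_l\cap S(t))$. We sum over $l$ and use $\omega_{n+1}=0$ to obtain
\begin{equation*}
\omega_1\le a(S(t))\le\Delta\,r(S(t)).
\end{equation*}
Now use \eqref{layer} for $l=1$ with a maximal independent subset of $S(t+3\Delta)$. Since $a_j\le\Delta$, this gives $\omega_1\ge2\Delta\,r(S(t+3\Delta))$. Hence, $r(S(t+3\Delta))\le r(S(t))/2$ for all $t\ge0$. As $r(S(0))\le m$, the set $S(3\Delta\lfloor\Lambda\rfloor)$ has rank zero and is empty. Thus $y_j\le3\Lambda\Delta$ for all $j$.

\emph{Second bound.} Dividing $a$, $y$ and $\Delta$ by $\min_ja_j$ preserves \eqref{spanning}, so we may assume $a_j\in[1,\chi]$. Then $\Delta\ge1$ and $r(S)\ge|S|/\Delta$ for all $S$. In particular, $n\le m\Delta$. Set
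\begin{gather*}
d\coloneqq\lceil2\Delta\rceil\le3\Delta,\quad
\kappa\coloneqq\frac{\chi}{d\sqrt\Lambda},\quad
L\coloneqq\lceil d\sqrt\Lambda\rceil+d,\\
q_j\coloneqq a_j/\kappa\in[0,d\sqrt\Lambda],\quad
\psi_j\coloneqq y_j-La_j+\tfrac\kappa2q_j^2,
\end{gather*}
and let $\nu(t)$ be the number of modes with $\psi_j>t$. For $t\ge0$ and $i\in\I_{[0,L-1]}$, completing the square gives
\begin{equation*}
X_i\coloneqq T_{L-i}\big(t+\tfrac\kappa2i^2\big)
=\big\{j:\psi_j-\tfrac\kappa2(i-q_j)^2>t\big\}.
\end{equation*}
The sets $I_{L-i}\cap X_i$ are disjoint and contain only modes with $\psi_j>t$. By \eqref{spanning},
\begin{equation}
\nu(t)\ge\sum_ir(X_i)\ge\frac1\Delta\sum_i|X_i|. \label{count}
\end{equation}
Let $h\coloneqq\kappa d^2/2$. A mode with $\psi_j>t+h$ belongs to $X_i$ for the $d$ indices $i=\lceil q_j\rceil,\ldots,\lceil q_j\rceil+d-1$, all of which lie in $\I_{[0,L-1]}$. Therefore, \eqref{count} implies $\nu(t)\ge2\nu(t+h)$. Its first inequality also implies $\nu(t)\ge d\ge2\Delta$ whenever $\nu(t+h)\ge1$.

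If $\nu(\lfloor\Lambda\rfloor h)$ were positive, these two facts would give $\nu(0)\ge2^{\lfloor\Lambda\rfloor}\Delta>m\Delta\ge n$, which is impossible. Hence, $\psi_j\le\Lambda h=\frac12\chi d\sqrt\Lambda$ for all $j$, and
\begin{equation*}
y_j\le\psi_j+L\chi\le\chi\big(\tfrac32d\sqrt\Lambda+d+1\big)\le9\chi\sqrt\Lambda\,\Delta.
\end{equation*}

\subsection{Proof of Corollary \ref{cor_worst}}\label{app_cor}

The upper bounds are those of Theorem \ref{thm_upper}. A scalar plant with one input belongs to all three classes and has $\Gamma=1$, which covers the case $N=0$ below.

For a), Theorem \ref{thm_poly} with $N=\lfloor s/2\rfloor$ gives $\Gamma\ge(N+1)/4\ge s/8$. For b), we take the largest $N$ with $4N^3\le m$ and obtain $\Gamma\ge\frac14(m/4)^{1/3}\ge m^{1/3}/7$. For c), we take the largest $N$ with $3^{4N^2-1}\le m$. Then $2m<3^{4(N+1)^2}$, so that $\sqrt{\log_2(2m)}<2.52\,(N+1)$. By Theorem \ref{thm_tree}, the supremum is at least
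\begin{equation*}
\max\Big\{1,\frac N4\Big\}\ge\frac{N+1}5\ge\frac1{13}\sqrt{\log_2(2m)}.
\end{equation*}

\end{document}
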